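# Learning Almost Every Threshold Function using Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many values of a Boolean threshold function on $n$ variables must be observed in order to determine it exactly. Some functions require all $2^n$ values, whereas counting shows only that a typical function requires about $n^2$. We prove that counting gives the right answer, including the constant. A deterministic algorithm that queries only vertices of the cube identifies all but a vanishing fraction of the threshold functions with $(1+o(1))n^2$ adaptive queries, and it never returns a wrong answer. Queries chosen in advance must instead cover almost the whole cube. The proof describes the vertices of the cube that lie closest to the decision boundary of a typical threshold function.

## 1 Introduction

A *threshold function* is a map $f:\{\pm1\}^n\to\{\pm1\}$ of the form
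$$f(x)=\operatorname{sign}(w_1x_1+\dots+w_nx_n+w_{n+1}),$$
where the argument never vanishes. A *membership query* [1] reveals $f(x)$ at a vertex $x$ chosen by the learner. Changing a constant function at any one vertex produces another threshold function, so exact learning takes $2^n$ queries in the worst case. However, there are only $2^{(1+o(1))n^2}$ threshold functions. This leaves room for most of them to be far easier. To our knowledge, it was open whether any polynomial number of queries suffices for most threshold functions.

There are two obstacles. First, the weights of a typical function must be located to about $n$ bits each. Very few vertices remain informative at that precision, and the remaining possibilities could resemble the worst case. Second, drawing a random function differs from drawing random weights. A set of weight vectors of tiny volume could represent most of the functions.

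We overcome both obstacles and show that $(1+o(1))n^2$ queries are necessary and sufficient.

### 1.1 Problem statement

Put $N=n+1$ and $M=2^n$. Identify the cube with $\Omega=\{x\in\{\pm1\}^N:x_N=1\}$, so that $f(x)=\operatorname{sign}(w\cdot x)$. Let $\mathcal H_n$ be the set of threshold functions. We make two assumptions.

**A1 Realizability:** The target belongs to $\mathcal H_n$. Its weights are unrestricted.

**A2 Boolean queries:** Only points of $\Omega$ may be queried, and all answers are correct.

**Definition 1.** An algorithm *learns almost every threshold function with $q$ queries* if it makes at most $q$ queries and returns the target for a $1-o(1)$ fraction of the targets in $\mathcal H_n$.

Theorems 1 and 3 show that the optimal $q$ is $(1+o(1))n^2$. Theorem 2 shows that adaptivity is essential. The algorithm, given in Figure 1, first bisects the volume of the consistent weight vectors. It then finishes with $O(n^{1.99})$ queries on which the remaining candidates disagree.

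We use the parameters
$$\ell=\ln N,\qquad L=e^{\ell^2},\qquad r=L^{11}/M.$$
Thus $L$ exceeds every fixed power of $N$, while $L=2^{o(n)}$. Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm, and "w.h.p." means with probability $1-o(1)$. Constants $C,c>0$ may depend on parameters that are declared fixed.

An *$\varepsilon$-net* of $X\subseteq\Omega$ is a subset such that any two threshold functions agreeing on it differ on at most $\varepsilon|X|$ points of $X$. We always take a net of size $O((N/\varepsilon)\log(N/\varepsilon))$, which exists by [2].

For a body $K\subset\mathbb R^N$, let $u$ be uniform in $K$ and let $\theta=u/|u|$ be its direction. The *spread* of $K$ is $\rho(K)=(\mathbb E|\theta-\theta'|^2)^{1/2}$, where $\theta'$ is an independent copy of $\theta$.

> **Exact Learning Algorithm**
>
> Maintain the set $K$ of vectors in the unit ball that are consistent with all answers.
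>
> 1. Query an $N^{-1/2}$-net of $\Omega$.
> 2. While $\rho(K)\ge r$, consider the $x\in\Omega$ for which $u\cdot x$ has standard deviation at least $r/N$. Query the one that divides the volume of $K$ most evenly. On exit, set $z=\mathbb E\theta$.
> 3. Call $f$ a *candidate* if it is consistent with all answers and has an anchor within $N^2r$ of $z$. Repeat $\lceil\ell^2\rceil$ times: query an $N^{-0.9}$-net of the ambiguous points. Then query every point that is still ambiguous.
> 4. Query the points defining the facets of the surviving candidate's cell. Return the candidate if it agrees with all answers.
>
> Report failure if a step is impossible, the last test fails, or the budget of Theorem 3 is exhausted.

**Figure 1:** The sequential algorithm. Cells are defined in Section 3. Anchors and ambiguous points are defined in Section 4.2.

## 2 Motivation and related work

A typical threshold function is known to be easy to *verify*. Anthony, Brightwell and Shawe-Taylor [3] showed that $n^2$ labeled examples specify a threshold function on average, and the correct order is now known to be $n$ [4, 5]. Those examples are chosen by a teacher who knows the target. Our question is the corresponding one for a learner who does not.

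Worst-case learning results either restrict the target or strengthen the queries. Small nonnegative integer weights are treated in [6]. For arbitrary weights, $\tilde O(n^2)$ queries suffice if the learner may compare the margins of two points [7], or may query arbitrary points of $\mathbb R^N$ [8]. Neither is allowed under **A2**.

The closest average-case work concerns a uniformly random cell of a hyperplane arrangement. Jamieson and Nowak [9] studied this model for rankings, asking only queries that earlier answers leave ambiguous, as in selective sampling [10]. Step 3 uses the same principle. Kumar et al. [11] state an $O(d\log m)$ bound for $m$ hyperplanes in $\mathbb R^d$ under a general position assumption, which the cube violates. Moreover, Bodini [12] shows that a uniformity lemma used in both papers is false, and that the algorithm of [9] can require order $d^{3/2}\log m$ queries. We use neither that lemma nor those bounds.

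The number of threshold functions was estimated by Zuev [13] and by Kahn, Komlós and Szemerédi [14]. Its asymptotic value appears in Irmatov [15]. For recent work on this count and on the related singularity problem, see [16, 17]. Our proof recovers the count, for which we claim no novelty. Learning requires additional information about the vertices *near* a typical boundary.

Several tools are borrowed. Bisecting the version space is the greedy rule analyzed by Dasgupta [18], and the vector $\sum_xf(x)x$ is due to Chow [19]. Averaging a count of bases over random orders is used in [15]. Our treatment of short linear dependencies follows Odlyzko [20]. Our second moment estimates are in the style of Kaufman's proof of the projection theorem [21].

## 3 Geometry of threshold functions

Each $x\in\Omega$ defines a hyperplane $x^\perp$ in the space of weights. These $M$ hyperplanes divide $\mathbb R^N$ into open cones, called *cells*, one for each member of $\mathcal H_n$. A query reveals the side of one hyperplane on which the target cell lies. A cell is determined by the answers on its facets, so step 4 never accepts a wrong function.

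### 3.1 Counting the cells

Schläfli's bound [22] gives
$$|\mathcal H_n|\le2\sum_{i\le n}\binom{M-1}{i}=(2+o(1))\frac{M^n}{n!}.\tag{1}$$
This is asymptotically an equality, as stated in [15] and as the proof of Theorem 3 also shows.

### 3.2 Lower bounds on query complexity

**Theorem 1.** *Assume **A1-2** and fix $\delta>0$. An algorithm making at most $(1-\delta)n^2$ queries identifies a uniformly random target with probability $o(1)$.*

*Proof.* Fix the algorithm's random bits. It then has at most $2^{(1-\delta)n^2}$ possible outputs, while $|\mathcal H_n|=2^{(1-o(1))n^2}$ [13]. ∎

### 3.3 Inefficiency of non-adaptive queries

**Theorem 2.** *Assume **A1-2** and fix $\delta\in(0,1)$. An algorithm that chooses at most $(1-\delta)2^n$ queries in advance identifies a uniformly random target with probability $o(1)$.*

*Proof.* By Schläfli's bound, there are at most $(2+o(1))(1-\delta)^nM^n/n!=o(|\mathcal H_n|)$ possible answer sequences. ∎

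## 4 Analysis of the sequential algorithm

We first analyze steps 1 and 2 for random weights. We then give a deterministic condition under which step 3 succeeds. Finally, we show that both analyses apply to almost every cell.

### 4.1 Bisecting the consistent weights

Appendix A.1 defines a set of *generic* unit vectors, of measure $1-o(1)$. The following lemma is proved in Appendix A.3.

**Lemma 1.** *Fix $\delta>0$.*

1. *If a generic vector is consistent with the answers in step 1, then every consistent unit vector is within $o(1)$ of it.*
2. *At any later time, suppose that $\rho(K)\ge r$ and that at least half the volume of $K$ has generic direction. Then for some $x\in\Omega$, the variable $u\cdot x$ has standard deviation at least $r/N$ and satisfies $|\mathbb P(u\cdot x>0)-\frac12|\le\delta$.*

**Lemma 2.** *There is a set $\mathcal W$ of unit vectors, of measure $1-o(1)$, with the following property. Suppose that the closure of the target cell contains a vector within $N^{-5}r$ of some $w\in\mathcal W$. Then steps 1 and 2 end after at most $(1+o(1))n^2$ queries, with $|z-w|\le Nr$.*

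*Proof.* Run these steps with weights $u$ uniform in the unit ball. Given the answers, $u$ is uniform in $K$. The fraction of $K$ with non-generic direction is a nonnegative martingale of mean $o(1)$, so w.h.p. it never exceeds $1/2$. Fix $\delta<0.1$. By Lemma 1, w.h.p. every query in step 2 multiplies the volume by at most $1/2+\delta$.

A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ [23]. Hence each query in step 2 has conditional probability at most $2N^{-3}$ of satisfying $|u\cdot x|\le N^{-4}r$. For a query in step 1, this probability is exponentially small. So w.h.p. every vector within $N^{-5}r$ of $\theta$ gives the same strict signs as $u$ throughout step 1 and the first $2N^2$ rounds of step 2.

During that time, $K$ contains a ball of radius $N^{-5}r/2\ge2^{-N}$. Its volume is therefore at least $2^{-N^2}$ times the initial volume. Thus step 2 ends within $N^2/\log_2\frac1{1/2+\delta}<2N^2$ rounds. At its end, $|\theta-z|\le Nr$ w.h.p., by Markov's inequality.

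Let $\delta$ tend to zero slowly, and let $\mathcal W$ be the set of directions for which these conclusions hold. A target as in the statement gives the same answers as $w$. ∎

### 4.2 Anchors and ambiguous queries

A point is *ambiguous* if two current candidates disagree on it. To control such points, we use the slabs
$$S_w(t)=\{x\in\Omega:|w\cdot x|\le t/M\}.$$
For a random unit vector $w$, a thin slab has about $0.8t$ points on average. Write $\operatorname{clip}(s)=\max(-1,\min(1,s))$.

**Definition 2.** A unit vector $w$ is an *anchor* of $f\in\mathcal H_n$ if the following conditions hold, with $t$ ranging over powers of two.

- **(R1)** $f(x)=\operatorname{sign}(w\cdot x)$ outside $S_w(N^{0.7})$.
- **(R2)** $|S_w(t)|\le2t$ for $N\le t\le L^{12}$.
- **(R3)** $|x\cdot x'|\le\ell^2\sqrt N$ for distinct $x,x'\in S_w(L^{12})$.
- **(R4)** For $N^{1.7}\le t\le L^{12}$, there is a subspace $W_t$ of dimension at most $N^{2.01}/t$ such that, for all $u\in\mathbb R^N$,
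$$\sum_{x\in S_w(t)}(u\cdot x)^2\ge\frac t2\operatorname{dist}(u,W_t)^2-t(u\cdot w)^2.$$
- **(R5)** For $N^{1.7}\le t\le L^{12}$,
$$\Big|\sum_{x\in\Omega}\big(f(x)-\operatorname{clip}(Mw\cdot x/t)\big)x\Big|\le N^{0.51}\sqrt t.$$

Condition (R4) says that the points near the boundary extend in nearly all directions. Condition (R5) says that smoothing $f$ barely changes its Chow vector.

Call $x\in S_w(L^{12})$ *aligned* with $u\neq0$ if $|u\cdot x|>N^{0.3}|u|$. Take $|u|=1$, let $k$ be the number of aligned points, and let $Z=\sum_{\rm aligned}(u\cdot x)^2$. By (R3), their Gram matrix has norm at most $N+k\ell^2\sqrt N$. Hence $kN^{0.6}\le Z\le N+k\ell^2\sqrt N$. For general $u$, this gives
$$k\le2N^{0.4},\qquad\sum_{\rm aligned}(u\cdot x)^2\le2N|u|^2,\qquad\sum_{\rm aligned}|u\cdot x|\le2N^{0.7}|u|.\tag{2}$$

The next lemma shows that functions with distant anchors disagree often.

**Lemma 3.** *Let $f_1,f_2$ have anchors $w_1,w_2$ and disagreement set $\Delta$. Put $u=M(w_2-w_1)$. Every $x\in\Delta$ satisfies*
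$$M|w_1\cdot x|\le|u\cdot x|+N^{0.7}.\tag{3}$$
*Let $t$ be a power of two with $\max(N^{1.7},N^{0.3}|u|)\le t\le L^{12}/N$, and let $W_t$ be the subspace belonging to $w_1$. Then*
$$\operatorname{dist}(u,W_t)^2\le C|u|\big(N^{0.51}\sqrt t+N^{0.3}|\Delta|\big).$$

*Proof.* If (3) fails, then $w_1\cdot x$ and $w_2\cdot x$ have the same sign, and both exceed $N^{0.7}/M$ in absolute value. By (R1), $x\notin\Delta$. In particular, $\Delta\subseteq S_{w_1}(L^{12})$.

Consider
$$T=\sum_{x\in\Omega}\Big[\operatorname{clip}\Big(\frac{Mw_2\cdot x}{2t}\Big)-\operatorname{clip}\Big(\frac{Mw_1\cdot x}{2t}\Big)\Big](u\cdot x).$$
Every term is nonnegative. If $x\in S_{w_1}(t)$ is not aligned with $u$, its term equals $(u\cdot x)^2/(2t)$. Also $|u\cdot w_1|=|u|^2/(2M)$. So (R4) and (2) give
$$T\ge\tfrac14\operatorname{dist}(u,W_t)^2-2N^{0.7}|u|.$$
On the other hand, (R5) for both anchors gives
$$T\le2\sum_{x\in\Delta}|u\cdot x|+CN^{0.51}\sqrt t\,|u|.$$
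By (2), the sum over $\Delta$ is at most $(N^{0.3}|\Delta|+2N^{0.7})|u|$. ∎

**Lemma 4.** *If the target is a candidate, then step 3 uses $O(N^{1.99})$ queries and eliminates every other candidate.*

*Proof.* Give each candidate one anchor within $N^2r$ of $z$. Let $D$ be the larger of $N^{1.54}$ and $M$ times the diameter of the current anchors. Initially $D\le2N^2L^{11}$.

By (3) and (R2), there are at most $C\sqrt N D$ ambiguous points. After one more net is queried, any two survivors therefore differ on at most $CN^{-0.4}D$ points. For such a pair, Lemma 3 gives
$$\operatorname{dist}(u,W_t)^2\le CD\big(N^{0.51}\sqrt t+N^{-0.1}D\big).\tag{4}$$

Take $t$ to be $\max(N^{0.3}D,N^{2.02})$, rounded up to a power of two. Then $W_t=\{0\}$, and (4) gives $|u|\le CN^{-0.01}D$. Hence $D=N^{1.54}$ after $O(\ell)$ rounds.

After one further round, fix a survivor $f_1$. Apply (4) with $t$ equal to $N^{1.84}$, rounded up to a power of two. Now $\dim W_t\le N^{0.17}$, and every other survivor has $\operatorname{dist}(u,W_t)\le CN^{1.49}$.

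By (2), at most $2N^{0.57}$ points are aligned with some member of a fixed orthonormal basis of $W_t$. Every other ambiguous point satisfies
$$|u\cdot x|\le CN^{1.49}\sqrt N+N^{1.54}N^{0.085}N^{0.3}=O(N^{1.99}).$$
By (3) and (R2), only $O(N^{1.99})$ ambiguous points remain. The nets cost $O(N^{1.9}\ell^3)$ queries in total. ∎

### 4.3 The probability that a cell has an anchor

The main technical result concerns the hyperplane through $n$ random vertices. It is proved in Appendix A.6.

**Lemma 5.** *Let $\mathcal W$ be any set of unit vectors of measure $1-o(1)$. Let $x_1,\dots,x_n$ be independent and uniform in $\Omega$. W.h.p. they are linearly independent, and each of their two unit normals $v$ has the following properties.*

1. *It is within $N^{-5}r$ of a member of $\mathcal W$.*
2. *Some unit vector within $r$ of $v$ is an anchor of every cell whose closure contains $v$.*
3. *The set $\Omega\cap v^\perp$ has at most $n+2N^{0.7}$ points, and each of its subsets of size at most $N/\ell^3$ is linearly independent.*

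We can now prove the main theorem.

**Theorem 3.** *Assume **A1-2**. The algorithm of Figure 1 learns almost every threshold function with $(1+o(1))n^2$ queries. It never returns an incorrect function.*

*Proof.* Take $\mathcal W$ from Lemma 2. Call an $n$-subset of $\Omega$ *good* if it satisfies Lemma 5. There are $(1-o(1))M^n/n!$ good sets. Call a cell *good* if its closure contains a unit normal of a good set.

If the target cell is good, then Lemma 2 applies, and the target has an anchor within $N^2r$ of $z$. By Lemma 4, steps 1–3 identify it with $(1+o(1))n^2$ queries. Cells have at most $2n$ facets on average [5], so step 4 costs at most $n^{3/2}$ queries for almost every cell. It remains to show that almost every cell is good.

Intersect the arrangement with an affine hyperplane $\{a\cdot w=1\}$ in general position, and take a linear function $b\cdot w$ in general position. Consider a vertex of this affine arrangement, and let $X\subset\Omega$ be the set of points whose hyperplanes contain it. We use two classical facts, in which $\mu(X)$ denotes the absolute Möbius invariant of $X$.

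- Exactly $\mu(X)$ cells have the minimum of $b\cdot w$ over their closure at this vertex [24].
- For any linear order on $X$, the number $\mu(X)$ counts the bases $B\subseteq X$ such that no $x\in X\setminus B$ is first in the unique minimal dependent subset of $B\cup\{x\}$ [25].

Order $X$ uniformly at random. By Lemma 5(3), a good basis is counted with probability at least $1-2N^{0.7}\ell^3/N=1-o(1)$. Summing over vertices produces at least $(1-o(1))M^n/n!$ distinct good cells.

Their negatives are also good, and none of these has already been counted. Indeed, if a cell and its negative both meet $\{a\cdot w=1\}$, the cell contains a vector $u$ with $a\cdot u=0$ and $b\cdot u\ne0$. Then $b\cdot w$ is unbounded below on one of the two slices.

There are thus at least $(2-o(1))M^n/n!$ good cells. Comparison with (1) completes the proof. ∎

The theorem bounds the number of queries, and we make no claim of polynomial running time. Its error terms are not explicit. Since the exceptional targets may be very expensive, it also does not bound the expected cost of an algorithm that must succeed on every target.

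## A Appendix

We write $\mathbb E_x$ for the uniform average over $\{\pm1\}^N$, and $\|q\|_2^2=\mathbb E_xq^2$. The orthogonal projector onto $V$ is $P_V$, and $\mathbb S(V)$ is the unit sphere of $V$. The standard normal density is $\varphi$, and $\varphi_0=\varphi(0)\approx0.399$. Define the slab measure
$$\nu_{w,t}(q)=\frac1{2t}\sum_{x\in S_w(t)}q(x).$$
For even $q$, this equals $\mathbb E_x[q\,\mathbf 1\{|w\cdot x|\le\varepsilon\}]/(2\varepsilon)$ with $\varepsilon=t/M$.

Let $\chi_m$ be the length of a standard Gaussian vector in $\mathbb R^m$, and put
$$\gamma_m=\varphi_0\,\mathbb E\chi_m=\varphi_0\sqrt m\Big(1-\frac1{4m}+O(m^{-2})\Big).$$
The projection of a uniform unit vector in $\mathbb R^d$ onto a subspace of dimension $k<d$ has density
$$\gamma_{d-1}\cdots\gamma_{d-k}\,(1-|y|^2)^{(d-k-2)/2}\,\mathbf 1\{|y|<1\}.\tag{5}$$

### A.1 Generic directions

Define
$$\Lambda_{w,s}(q)=\frac1{2\pi}\int_{|\tau|\le5\ell}e^{-i\tau s}\,\mathbb E_x\big[q(x)e^{i\tau w\cdot x}\big]\,d\tau,$$
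and let $\Lambda_{w,I}$ be its average over $s$ in an interval $I$. A unit vector $w$ is *generic* if the following hold.

- **(G1)** $\max_aw_a^2\le5\ell/N$ and $|N\sum_aw_a^4-3|\le1/\ell$.
- **(G2)** If $L^{10}/M\le|I|\le N$, $I\subseteq[-N|I|,N|I|]$, and $q$ is a polynomial of degree at most $\sqrt\ell$, then
$$\big|\,|I|^{-1}\mathbb E_x[q\,\mathbf 1\{w\cdot x\in I\}]-\Lambda_{w,I}(q)\big|\le L^{-1/2}\|q\|_2.$$
- **(G3)** $|x\cdot x'|\le\ell^2\sqrt N$ for distinct $x,x'\in S_w(L^{26})$.
- **(G4)** Any $k\le N/\ell^3$ distinct points of $S_w(L^{26})$ satisfy $|\sum_i\lambda_ix_i|\ge N^{-2}|\lambda|$ for all $\lambda\in\mathbb R^k$.

**Lemma 6.** *A uniform unit vector is generic w.h.p.*

*Proof.* Write $w=g/|g|$, where $g$ has independent $\mathcal N(0,1/N)$ coordinates. Gaussian tails and Chebyshev's inequality give (G1), together with $0.9\le|g|\le1.1$.

*(G2).* For an interval $J$, let $h_J$ be $\mathbf 1_J/|J|$ with its frequencies in $[-5\ell,5\ell]$ removed. Its Fourier transform is bounded by one. If $g\cdot x$ and $g\cdot x'$ have correlation $\kappa\ne\pm1$, Parseval's identity gives
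$$|\mathbb E_g\,h_J(g\cdot x)h_J(g\cdot x')|\le\Big(\int_{|\tau|>5\ell}e^{-(1-|\kappa|)\tau^2/2}d\tau\Big)^2.$$
There are three kinds of pairs $(x,x')$.

- If $|\kappa|\le1/2$, this bound is at most $L^{-12}$.
- If $1/2<|\kappa|<1$, it is $O(N)$. Such pairs have probability at most $2e^{-N/8}$.
- If $x'=\pm x$, the expectation is at most $\int h_J^2\le1/|J|$ in absolute value. Such pairs have probability $1/M$.

For every monomial $x^S$ and every $|J|\ge L^9/(4M)$, it follows that
$$\mathbb E_g\big(\mathbb E_x[x^Sh_J(g\cdot x)]\big)^2\le5L^{-9}.$$
Consider all $|S|\le\sqrt\ell$, and all dyadic intervals $J\subseteq[-L^2|J|,L^2|J|]$ with $L^9/(4M)\le|J|\le1$. There are $L^{2+o(1)}$ choices. So w.h.p. all the corresponding errors are at most $L^{-2}$.

For $I$ as in (G2), the interval $|g|I$ is a union of such intervals of length comparable to $|I|/L$, apart from two end pieces. The case $S=\emptyset$ bounds the normalized contribution of those pieces by $O(\ell/L)$. Rescaling by $|g|$ moves the frequency cutoff within $[4\ell,6\ell]$. There, (G1) gives $|\mathbb E_x[x^Se^{i\tau w\cdot x}]|\le e^{-\tau^2/2}\le L^{-8}$. Finally, the absolute values of the Fourier coefficients of $q$ sum to at most $L^{o(1)}\|q\|_2$. This proves (G2).

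*(G3).* By (5), a given pair lies in the slab with probability $O(NL^{52}/M^2)$. Only $O(M^2e^{-\ell^4/2})$ pairs violate the inequality. Take a union bound.

*(G4).* Consider a minimal violating tuple $x_1,\dots,x_k$. Some $\lambda$ in a fixed $N^{-3}$-covering of the unit sphere, of size at most $(3N^3)^k$, satisfies $\|\sum_i\lambda_ix_i\|_\infty\le2N^{-2}$.

Distinct points of $\Omega$ satisfy $\|\lambda_1x_1+\lambda_2x_2\|_\infty=|\lambda_1|+|\lambda_2|$. So at least three entries of $\lambda$ exceed $2N^{-2}$ in absolute value. Consider one coordinate of $\sum_i\lambda_ix_i$, and fix all but the three corresponding signs. The admissible patterns of these three signs form an antichain, so at most three of the eight occur.

Hence there are at most $(3N^3)^k2^{Nk}(3/8)^N$ minimal violating tuples. By minimality and (5), the first $k-1$ points lie in the slab with probability at most $(2N^{2.5}L^{26}/M)^{k-1}$. The total failure probability is at most
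$$\sum_{k\le N/\ell^3}e^{O(k\ell^2)}(3/4)^N=o(1).\qquad∎$$

### A.2 Averages over a slab

Let $w$ be generic, and let $q$ have fixed degree and multilinear extension $\tilde q$. Put $\Phi(\tau)=\prod_a\cos(\tau w_a)$ and $p_q(\tau)=\tilde q(\tau w)$. For $|\tau|\le5\ell$, we have $0\le\Phi(\tau)\le e^{-\tau^2/2}$ and
$$\mathbb E_x[q\,e^{i\tau w\cdot x}]=\Phi(\tau)\,\tilde q\big(i\tan(\tau w_1),\dots,i\tan(\tau w_N)\big).$$
Here $\tan(\tau w_a)=\tau w_a(1+O(\tau^2\ell/N))$. Since $\sum_{|S|=k}(w^S)^2\le1$, Cauchy–Schwarz gives
$$\Lambda_{w,s}(q)=\frac1{2\pi}\int_{|\tau|\le5\ell}e^{-i\tau s}\Phi(\tau)p_q(i\tau)\,d\tau+O\Big(\frac\ell N\|q\|_2\Big).\tag{6}$$

For real $|\tau|\le\sqrt{N/(5\ell)}$, the value $p_q(\tau)$ is the expectation of $q$ under independent signs with means $\tau w_a$. We combine this with an elementary fact: if a polynomial of fixed degree is bounded by $B$ on $[-T,T]$, its $k$th coefficient is $O(BT^{-k})$.

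Suppose that $q$ is a product of a fixed number of forms $a_i\cdot x$, with $a_i\perp w$ and $|a_i|=O(1)$. These forms remain centered and subgaussian under the biased signs. So $p_q$ is bounded on $|\tau|\le\sqrt{N/(5\ell)}$, and its nonconstant coefficients are $o(1)$. Uniformly in $s$,
$$\Lambda_{w,s}(q)=\varphi(s)\,\mathbb E_xq+o(1).\tag{7}$$

**Lemma 7.** *Fix $A$, $k$, and a compactly supported Lipschitz function $F$ on $\mathbb R^{1+k}$. Let $w$ be generic, let $r\le\varepsilon\le1$, and let $a_1,\dots,a_k\perp w$ have norm at most $A$. With $y=(a_i\cdot x)_{i\le k}$, we have uniformly*
$$\mathbb E_xF(w\cdot x/\varepsilon,\,y)=\varepsilon\int\varphi(\varepsilon s)\,\mathbb E_xF(s,y)\,ds+o(\varepsilon).$$

*Proof.* Take a sequence of counterexamples. Along a subsequence, both $\varepsilon$ and the law of $y$ converge. The limiting law is subgaussian, so it is determined by its moments.

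Fix a bounded interval $J$. By (G2) and (7), the measure $\varepsilon^{-1}\mathbb P_x(w\cdot x\in\varepsilon J,\ y\in\cdot)$ has the same limiting moments as $\int_J\varphi(\varepsilon s)ds$ times the law of $y$. The two therefore have the same weak limit. Partitioning the range of $s$ into short intervals gives a contradiction. ∎

We also need a much more precise estimate for distances to subspaces. Call $V$ *flat* if every diagonal entry of $P_V$ is within $N^{-1/5}$ of $(\dim V)/N$. For a subspace $U$ of dimension $m\ge1$, put $Y_U=|P_Ux|^2/m-1$.

**Lemma 8.** *Let $w$ be generic, let $\dim V=d$, and let $\nu$ be a nonnegative measure on the cube. Suppose that for each fixed $k\ge0$, uniformly over nonzero subspaces $U\subseteq V\cap w^\perp$,*
$$\nu(Y_U^k)=\Lambda_{w,0}(Y_U^k)+o(1/d).$$
*Then every flat $V'\subseteq V$ of dimension $m+1\ge2$ satisfies*
$$\nu(|P_{V'}x|)\ge(1-e_m)\gamma_m,\qquad\text{where }e_m\ge0\text{ and }\sum_{m<d}e_m=o(1).\tag{8}$$
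*The numbers $e_m$ depend only on $n$, $d$ and the error bounds in the hypothesis.*

*Proof.* Choose $U\subseteq V'\cap w^\perp$ of dimension $m$, and write $P=P_U$, $Y=Y_U$ and $\Lambda=\Lambda_{w,0}$. Since $Y\ge-1$,
$$\frac{|P_{V'}x|}{\sqrt m}\ge\sqrt{1+Y}\ge1+\frac Y2-\frac{Y^2}8+\frac{Y^3}{16}-Y^4.\tag{9}$$
We evaluate each term.

*Constant term.* Expanding $\log\cos$ and using (G1),
$$\Lambda(1)=\varphi_0\Big(1-\tfrac14\sum_aw_a^4+o(1/N)\Big)=\varphi_0\Big(1-\frac3{4N}+o(1/N)\Big).$$

*Linear term.* Since $Pw=0$, we have $p_Y(\tau)=-\tau^2\sum_aP_{aa}w_a^2/m$. The projector $P_{V'}-P$ has rank one, so flatness and (G1) give $\sum_aP_{aa}w_a^2\ge m/N-2N^{-1/5}$. As $\|Y\|_2\le\sqrt{2/m}$, equation (6) yields
$$\Lambda(Y)\ge\frac{\varphi_0}N-O\Big(\frac{N^{-1/5}}m+\frac\ell{N\sqrt m}\Big).$$

*Higher terms.* For $|\tau|\le m^{-1/4}\sqrt{N/(5\ell)}$, the mean of $Y$ under the biased signs is $O(m^{-1/2})$. Since $Px=P(x-\tau w)$, the Hanson–Wright inequality gives $p_{Y^k}(\tau)=O(m^{-k/2})$ on this interval. This polynomial is even. So the coefficient bound and (6) give, for each fixed $k\ge2$,
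$$\Lambda(Y^k)=\Lambda(1)\,\mathbb E_xY^k+O\Big(\frac\ell{N\sqrt m}\Big).\tag{10}$$
This estimate does not use flatness. Moreover,
$$\mathbb E_xY^2=\frac{2(m-\sum_aP_{aa}^2)}{m^2}\le\frac2m-\frac2N.$$
We also have $\mathbb E_xY^3=8\operatorname{tr}[(P-\operatorname{diag}P)^3]/m^3=O(m^{-2})$ and $\mathbb E_xY^4=O(m^{-2})$.

Now integrate (9) against $\nu$. The terms of order $1/N$ cancel, because $-\frac34+\frac12+\frac14=0$. The term $-1/(4m)$ matches the expansion of $\gamma_m$. Hence we may take
$$e_m=O\Big(\frac1{m^2}+\frac{N^{-1/5}}m+\frac\ell{N\sqrt m}\Big)+o(1/d).$$
For fixed $m_0$, the sum over $m>m_0$ is $O(1/m_0)+o(1)$.

For fixed $m\le m_0$, flatness gives $\max_aP_{aa}=o(1)$. By (7) and the central limit theorem, the moments of $|Px|^2$ under $\nu/\varphi_0$ converge to those of $\chi_m^2$. Thus $\nu(|Px|)\to\gamma_m$ uniformly, and we may take $e_m=o(1)$. Finally, let $m_0\to\infty$. ∎

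### A.3 Proof of Lemma 1

For a positive semidefinite matrix $\Sigma$, we have $\mathbb E_x(x^T\Sigma x)^2\le3(\operatorname{tr}\Sigma)^2$. The Paley–Zygmund inequality therefore gives
$$\mathbb P_x\big(x^T\Sigma x\ge\tfrac12\operatorname{tr}\Sigma\big)\ge\tfrac1{12}.\tag{11}$$

*Part 1.* Let $w$ be generic, and let $\theta$ be a unit vector with $|\theta-w|\ge c$ for a fixed $c>0$. Write $\theta=\alpha w+\beta a$, where $a\perp w$ is a unit vector and $\beta\ge0$. Then $\alpha\le0$ or $\beta\ge c/2$.

In either case, $\theta\cdot x<0$ whenever $0<w\cdot x<c/8$ and $a\cdot x<-1/2$. By (11), symmetry, and Lemma 7 with $\varepsilon=1$, this event has probability bounded away from zero. The net therefore distinguishes $\theta$ from $w$.

*Part 2.* Put $\rho=\rho(K)$, which is $o(1)$ by part 1. By Markov's inequality, $K$ has a generic direction $w$ with $\mathbb E|\theta-w|^2\le4\rho^2$.

Let $a=P_{w^\perp}u/\rho$, and let $\Sigma$ be its covariance matrix. Then $\mathbb E|a|^2\le4$. The length $|u|$ is independent of $\theta$, and all directions of $K$ are within $o(1)$ of $w$. Consequently,
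$$\operatorname{tr}\Sigma\ge\frac{\mathbb E|u|^2\;\mathbb E|P_{w^\perp}(\theta-\theta')|^2}{2\rho^2}=\frac12-o(1).$$

Fix a large even $k$, and put $\beta=1/(100k^2)$ and $A=20\sqrt k$. Draw $u_1,\dots,u_k$ independently from $K$, with corresponding vectors $a_i$. Draw $x$ uniformly and put $y_i=a_i\cdot x$.

On the event in (11), each $y_i$ has, given $x$, a log-concave density bounded by $3$. On that event, all gaps $|y_i-y_{i'}|$ exceed $4\beta$ with conditional probability at least $0.88$. The probability that some $|a_i|$ or $|y_i|$ exceeds $A$ is at most $8k/A^2=0.02$. Also, every $u_i\cdot w$ is $1-o(1)$ w.h.p. So all these requirements hold together with probability at least $1/20$.

When they hold, there is an interval of $s\in[-A,A]$, of length $2\beta$, on which half of the numbers $s+y_i$ are at least $\beta$ and the others are at most $-\beta$. Let $F$ be a Lipschitz function with values in $[0,1]$ that equals one on all such $(s,y)\in[-A,A]^{1+k}$, and vanishes at sup-distance $\beta/4$ from them.

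Apply Lemma 7 with $\varepsilon=\rho$, and average over the tuples $(u_i)$ with $|a_i|\le A$ and $u_i\cdot w=1-o(1)$. With $s=w\cdot x/\rho$, we have $u_i\cdot x=\rho((u_i\cdot w)s+y_i)$. So, for an absolute constant $c>0$, the following hold together with probability at least $c\beta\rho$:

- $|w\cdot x|\le2A\rho$;
- half of the $u_i\cdot x$ exceed $\beta\rho/4$, and the others are below $-\beta\rho/4$.

Suppose that no point has the properties claimed in the lemma. These properties are invariant under $x\mapsto-x$, so every $x\in\{\pm1\}^N$ is unbalanced or has small standard deviation. For an unbalanced $x$, Hoeffding's inequality bounds the probability of the second event by $e^{-2\delta^2k}$. If the standard deviation is below $r/N$, Chebyshev's inequality bounds it by $o(1)$.

By (G2) and (7), the first event has probability at most $2A\rho$. Hence $c\beta\le2A(e^{-2\delta^2k}+o(1))$. This is false for a sufficiently large fixed $k$. ∎

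### A.4 Kernels of random sign matrices

Let $x_1,\dots,x_n$ be independent and uniform in $\Omega$. We call them *rows*. Let $D_b$ be the distance from $x_b$ to the span of the other rows.

Rudelson and Vershynin [26, Theorem 4.1] show that a uniform sign vector in $\mathbb R^N$ lies within $\varepsilon$ of the span of $N-1$ independent uniform sign vectors with probability at most $C\varepsilon+e^{-cN}$. Hence
$$\mathbb P(D_b\le\varepsilon)\le C\varepsilon+e^{-cN}.\tag{12}$$
Call a list of vectors *separated* if each is at distance at least $N^{-3}$ from the span of the others. The rows are separated with probability $1-O(N^{-2})$. The dual basis of their span has vectors of length $1/D_b$, so
$$\Big|\sum_ic_ix_i\Big|\ge|c_b|D_b,\qquad|P_{\operatorname{span}(x_i)}u|\le\sum_b\frac{|u\cdot x_b|}{D_b}.\tag{13}$$
Both bounds remain valid for any subset of the rows.

**Lemma 9.** *W.h.p. every subspace $\{x_1,\dots,x_i\}^\perp$ with $i\le n$ is flat.*

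*Proof.* Give the rows independent random signs, making them uniform in $\{\pm1\}^N$. If a row depends on its predecessors, remove an arbitrary direction from the kernel instead. W.h.p. this never happens.

Let $P_m$ be the projector when the kernel has dimension $m$, and let $x$ be the next row. Fix a coordinate $a$ and put
$$\pi_m=(P_m)_{aa}/m,\qquad\xi=(P_m-P_{m-1})_{aa},\qquad Y=|P_mx|^2/m-1.$$
The variable $\xi'=\xi(1+Y)=(P_mx)_a^2/m$ has conditional mean $\pi_m$.

In every fixed $L^p$ norm, $\xi'=O(1/m)$ and $Y=O(m^{-1/2})$. Since $0\le\xi\le2\xi'+\mathbf 1\{Y<-1/2\}$, we also have $\xi=O(1/m)$ and $\xi'-\xi=O(m^{-3/2})$ in those norms. Now
$$\pi_{m-1}-\pi_m=\frac{\pi_m-\xi'}{m-1}+\frac{\xi'-\xi}{m-1}.$$
The first terms are martingale differences, and $\pi_N=1/N$. Burkholder's inequality and the triangle inequality give $\|\pi_m-1/N\|_p=O(m^{-3/2})$.

Take $p=60$ and a union bound. W.h.p., $|(P_m)_{aa}-m/N|\le N^{-1/5}/2$ for all $a$ and all $m\ge\sqrt N$. Smaller $m$ are covered because diagonal entries decrease as the kernel shrinks. ∎

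### A.5 Coupling random rows with random weights

The next lemma compares two experiments. In the first, the weights are chosen first and the rows are drawn from their slab. In the second, the rows are chosen first.

Fix a subspace $V$ of dimension $d$ and a thickness $t\le L^{10}$. Put $V_i=V\cap\{x_1,\dots,x_i\}^\perp$. Let $Q_k$ be the law under which $x_1,\dots,x_k$ are independent and uniform in $\Omega$, and $w$ is uniform on
$$\{w\in\mathbb S(V):x_1,\dots,x_k\in S_w(t)\}.$$

**Lemma 10.** *Let $\mathcal G\subseteq\mathbb S(V)$ have measure $1-o(1)$. Suppose that $\nu_{w,t}$ satisfies (8), with the same numbers $e_m$, for all $w\in\mathcal G$. Suppose also that, for independent uniform rows,*

- *$V_0,\dots,V_{d-2}$ are flat w.h.p., and*
- *$P_Vx_1,\dots,P_Vx_{d-1}$ are separated with probability $1-o(1/d)$.*

*Then there is a random sequence $(w,x_1,\dots,x_{d-1})$ with $w\in\mathcal G$ such that, for every $k<d$, the law of $(w,x_1,\dots,x_k)$ is within $o(1)$ of $Q_k$ in total variation.*

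*Proof.* Put $\varepsilon=t/M$. Let $\tilde Q_k$ be the measure with density
$$\prod_{i\le k}\frac{|P_{V_{i-1}}x_i|\,\mathbf 1\{|w\cdot x_i|\le\varepsilon\}}{2\varepsilon\gamma_{d-i}}$$
with respect to the uniform law on $\mathbb S(V)\times\Omega^k$.

Fix the rows and integrate this density over $w$. The result is zero if their projections onto $V$ are dependent. Otherwise, the constraints $|y\cdot x_i|\le\varepsilon$ define a parallelepiped in the span of those projections, of volume $(2\varepsilon)^k/\prod_i|P_{V_{i-1}}x_i|$. By (5), the integral is the average of $(1-|y|^2)^{(d-k-2)/2}\mathbf 1\{|y|<1\}$ over this parallelepiped. We bound this average in three ways.

- For $k\le d-2$, it is at most one.
- For $k=d-1$, integration along rays bounds it by $\int_0^1ks^{k-1}(1-s^2)^{-1/2}ds\le2d$.
- For separated projections, it is $1+o(1)$, since $|y|\le N^4\varepsilon$.

It follows that $\tilde Q_k$ is within $o(1)$ of $Q_k$.

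Now draw $w$ uniformly from $\mathcal G$. As long as $V_{i-1}$ is flat, draw $x_i\in S_w(t)$ with probability proportional to $|P_{V_{i-1}}x_i|$. If a non-flat subspace is reached, stop and complete the sequence arbitrarily.

By (8), the law of the sequences that complete $k$ draws is at most $(1+o(1))\tilde Q_k$, uniformly in $k$. So the probability of stopping after exactly $k\le d-2$ draws is at most $1+o(1)$ times the probability, for independent rows, that $V_k$ is the first non-flat subspace. These probabilities sum to $o(1)$.

Thus our law, after removing mass $o(1)$, is dominated by $(1+o(1))\tilde Q_k$. That measure has total mass $1+o(1)$, so the two are within $o(1)$ of each other. ∎

### A.6 Proof of Lemma 5

We apply Lemma 10 twice. The first application uses slabs of thickness $L^{10}$, which is too coarse for an anchor. The second takes place in the kernel of all but polylogarithmically many rows, where much thinner slabs are available.

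Replace $\mathcal W$ by $\mathcal W\cap(-\mathcal W)$. The conclusions are then invariant under $v\mapsto-v$, so it suffices to treat one normal. Put
$$j=\lceil\ell^6\rceil,\qquad B=\{x_1,\dots,x_{N-j}\},\qquad V=B^\perp,$$
and let $J$ index the remaining $j-1$ rows.

**Step 1: the first coupling.** Let $\mathcal G$ be the set of generic members of $\mathcal W$. By (G2), Lemma 8 applies to $\nu_{w,L^{10}}$ in the whole space $\mathbb R^N$. Lemma 9 and (12) supply the other hypotheses of Lemma 10.

Therefore $w\in\mathcal G$ w.h.p. under $Q_n$. Moreover, any property of $(w,B)$ that holds w.h.p. under $Q_n$ also holds w.h.p. under $Q_{N-j}$.

**Step 2: pairs remain independent in $V$.** We claim that w.h.p. under $Q_n$, all distinct $y_1,y_2\in S_w(L^{26})\setminus B$ and all unit $\lambda\in\mathbb R^2$ satisfy
$$|P_V(\lambda_1y_1+\lambda_2y_2)|\ge N^{-10}.\tag{14}$$

Condition on a generic $w$ and on a separated unordered set of rows. By exchangeability, $J$ is a uniformly random subset of size $j-1$.

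If (14) fails, then for some $\lambda$ in a fixed $N^{-11}$-covering of the circle, $y=\lambda_1y_1+\lambda_2y_2$ is within $2N^{-10}$ of $\operatorname{span}B$. Let $\sum_bc_bx_b$ be the projection of $y$ onto the span of all the rows, and put $T=\{b:|c_b|>N^{-6}\}$. The set $T$ depends on $(y_1,y_2,\lambda)$ but not on $J$.

By (13), failure forces $|c_b|\le2N^{-7}$ for $b\in J$. So $T\cap J=\emptyset$, and the rows indexed by $T$ are distinct from $y_1,y_2$. Also $|y-\sum_{b\in T}c_bx_b|<N^{-2}$. By (G4), $|T|>N/\ell^3-2$.

A random $J$ misses a given set of this size with probability at most $e^{-\ell^3/2}$. By (G2) and (7), there are at most $L^{53}$ choices of $(y_1,y_2,\lambda)$. A union bound proves (14).

Now pass to $Q_{N-j}$. By rotational symmetry, $w'=P_Vw/|P_Vw|$ is uniform on $\mathbb S(V)$ given $B$. We conclude the following. For independent uniform rows $B$ and a uniform $w'\in\mathbb S(V)$, w.h.p. there is a *partner* $w\in\mathcal G$ that has normalized projection $w'$, satisfies (14), and, by (13), obeys
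$$|w-w'|\le2N^4L^{10}/M.\tag{15}$$

Let $\nu^\circ$ denote a slab measure with the points of $B$ omitted. By (15), $S_{w'}(t)$ lies between the slabs $S_w(t\pm N^5L^{10})$. So for $L^{12}\le t\le N^3L^{25}$ and even $q$ of fixed degree, (G2) gives
$$\nu^\circ_{w',t}(q)=\Lambda_{w,0}(q)+O(L^{-1/3}\|q\|_2).\tag{16}$$

**Step 3: thin slabs.** Condition on $B$ and on a vector $w'$ that has a partner $w$. Let $F(x)$ be one of the following functions, with the Frobenius norm for tensors and with $k$ fixed.

| $F(x)$ | $1$ | $x$ | $xx^T$ | $(P_Vx)^{\otimes2k}$ |
|---|---|---|---|---|
| $\beta_F$ | $1$ | $N$ | $N^2$ | $j^{2k}$ |

Throughout the range of (16), $\nu^\circ_{w',t}(|F|^2)\le C\beta_F$. For the last column, use $|P_Vx|^2=|P_{V\cap w^\perp}x|^2+(w'\cdot x)^2$, together with (10) and (16).

Let $g$ be a standard Gaussian vector in $V$, and put
$$\omega=w'+(L^{25}/M)g,\qquad s_x=M\omega\cdot x,\qquad G=S_{w'}(N^2L^{25})\setminus B.$$
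Let $1\le t\le L^{12}$. Suppose that $h$ is supported on $[-L^{12},L^{12}]$, with $\int h=0$, $\int|h|\le2$ and $|h|\le1/t$. We claim that
$$\mathbb E_g\Big|\sum_{x\in G}h(s_x)F(x)\Big|^2\le\frac{C\ell\beta_F}t.\tag{17}$$

Consider first distinct $x,x'\in G$. By (14), the joint Gaussian density of $(s_x,s_{x'})$ has gradient at most $(N^{10}/L^{25})^3$. Since $\int h=0$,
$$|\mathbb E\,h(s_x)h(s_{x'})|\le CN^{30}L^{12-75}.$$
There are at most $N^4L^{50}$ pairs. Their total contribution is at most $N^CL^{-13}\le1/t$.

For a single $x$, the variable $s_x$ has mean $Mw'\cdot x$ and standard deviation at least $N^{-10}L^{25}$. Hence
$$\mathbb E\,h(s_x)^2\le\frac C{t\max(N^{-10}L^{25},\,M|w'\cdot x|)}.$$
Split $G$ into $O(\ell)$ dyadic shells according to this maximum. Each shell contributes $O(\beta_F/t)$. This proves (17).

Write $\psi_t=\mathbf 1_{[-t,t]}/(2t)$. We use (17) with the kernels
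$$h=\psi_t-\psi_{L^{12}}\qquad\text{and}\qquad h(s)=\frac{\operatorname{sign}s-\operatorname{clip}(s/t)}t,$$
for $t_0=N^{0.1}$ and for the $O(\ell^2)$ powers of two in $[N^{0.7},L^{12}]$. By Markov's inequality, w.h.p. all the corresponding squared norms are at most $N^{0.001}\beta_F/t$. We can include every $k$ up to a bound that tends to infinity sufficiently slowly.

Let $w''=\omega/|\omega|$. W.h.p. $|g|\le N$, in which case no point outside $G\cup B$ enters the support of a kernel. Normalizing $\omega$ then changes each $s_x$, $x\in G$, by less than $2^{-N/2}$. W.h.p. no $s_x$ is that close to a discontinuity of a kernel. So the same bounds hold for $w''$, up to a constant factor.

Given $B$, the vector $w''$ is again uniform on $\mathbb S(V)$. Thus w.h.p. it has its own partner and satisfies (15) and (16). We obtain four conclusions.

**(a)** Taking $F=1$ gives $|S_{w''}(t)\setminus B|=(2\varphi_0+o(1))t\le t$ for the listed powers of two.

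**(b)** Take $F=xx^T$, and put $H_t=\nu^\circ_{w'',t}(xx^T)+\frac12w''w''^T$. By (7), (15) and (16), every eigenvalue of $H_{L^{12}}$ is at least $\varphi_0-o(1)$. Also $\|H_t-H_{L^{12}}\|_F^2\le CN^{2.001}/t$. So at most $N^{2.01}/t$ eigenvalues of $H_t$ are below $1/4$. Let $W_t$ be the span of their eigenvectors. Since $H_t$ is positive semidefinite, $u^TH_tu\ge\frac14\operatorname{dist}(u,W_t)^2$. Multiplying by $2t$ gives (R4).

**(c)** Taking $F=x$ and the second kernel gives
$$\Big|\sum_{x\in\Omega\setminus B}\big(\operatorname{sign}(w''\cdot x)-\operatorname{clip}(Mw''\cdot x/t)\big)x\Big|\le CN^{0.501}\sqrt t.$$

**(d)** For every subspace $U\subseteq V$, the function $|P_Ux|^{2k}$ is the inner product of $(P_Vx)^{\otimes2k}$ with a tensor of norm at most $j^{k/2}$. Thus, uniformly in $U$,
$$\nu^\circ_{w'',t_0}(Y_U^k)=\nu^\circ_{w'',L^{12}}(Y_U^k)+O(N^{-0.04}).$$
The error is $o(1/j)$. By (16), Lemma 8 applies in $V$, with the partner of $w''$ as the generic vector. Hence $\nu_{w'',t_0}$ satisfies (8).

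**Step 4: the second coupling.** For all but an $o(1)$ fraction of the choices of $B$, the vectors $w''$ that have a partner and satisfy (a)–(d) form a subset of $\mathbb S(V)$ of measure $1-o(1)$. By Lemma 9, (12) and Markov's inequality, the other hypotheses of Lemma 10 also hold conditionally on all but an $o(1)$ fraction of these choices.

Apply Lemma 10 in $V$ with thickness $t_0$. It shows that w.h.p. the last $j-1$ independent uniform rows lie in $S_{w''}(t_0)$ for some such $w''$. By (12), w.h.p. $D_b\ge\ell^{-7}$ for all $b\in J$. By (13), one unit normal $v$ of the rows then satisfies
$$|v-w''|\le2j\ell^7t_0/M\le N^{0.11}/M.$$
Together with (15), this proves part 1 of Lemma 5.

**Step 5: checking the anchor.** Outside $S_{w''}(N^{0.7})$, the numbers $v\cdot x$ and $w''\cdot x$ have the same strict sign. In particular, this slab contains $\Omega\cap v^\perp$. Part 3 now follows from (a), and from (G4) for the partner.

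Let $f$ be any cell whose closure contains $v$. The sign comparison gives (R1). Condition (R2) follows from (a), condition (R3) from (G3) for the partner, and condition (R4) from (b).

The sum in (R5) differs from the sum in (c) only on $S_{w''}(N^{0.7})$. This slab has at most $2N$ points, and each coefficient changes by at most two. By (R3), the difference has norm $O(N^{1.25}\ell)$. For $t\ge N^{1.7}$, this is $o(N^{0.51}\sqrt t)$. So (R5) holds, and $w''$ is an anchor of $f$. This proves part 2. ∎
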